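\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Rz}{\mathrm{R}_0}
\newcommand{\Sy}{\mathrm{S}}
\newcommand{\TCP}{\mathrm{TCP}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
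\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\large Sharp Rank Conditions for a Symmetric $\Q$-tensor to be an $\Rz$-tensor}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A tensor is a $\Q$-tensor if all of its complementarity problems are solvable, and an $\Rz$-tensor if its homogeneous problem has only the zero solution. Sharma and Palpandi proved that a symmetric $\Q$-tensor of dimension $2$ and symmetric rank $2$ is an $\Rz$-tensor, and asked about higher ranks. We show that in dimension $2$ and order $m$, a symmetric $\Q$-tensor of symmetric rank $r$ that is not $\Rz$ exists if and only if $4\le r\le m$. In every dimension $n\ge3$ and every order, the implication holds for symmetric rank $2$ and fails for symmetric rank $3$. It also holds, without any bound on rank or dimension, for rank one perturbations of tensors that are convex on the nonnegative orthant. In each affirmative case we characterize the $\Q$-tensors by the signs of the associated form.
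\end{abstract}

\section{Introduction}

The linear complementarity problem with data $\mathbf A\in\R^{n\times n}$ and $\bq\in\R^n$ asks for $\bu\ge\bo$ such that $\mathbf A\bu+\bq$ is nonnegative and orthogonal to $\bu$. The tensor complementarity problem $\TCP(\A,\bq)$ of Song and Qi \cite{SQ1,SQ2} replaces the matrix by a real tensor $\A$ of order $m$ and dimension $n$:
\[
\bu\ge\bo,\qquad \bw=\A\bu^{m-1}+\bq\ge\bo,\qquad \bu^T\bw=0,
\]
where $(\A\bu^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m}$. One calls $\A$ a \emph{$\Q$-tensor} if the solution set $\SOL(\A,\bq)$ is nonempty for every $\bq$, and an \emph{$\Rz$-tensor} if $\SOL(\A,\bo)=\{\bo\}$. The second property makes all solution sets bounded, and it is an old problem to decide when the first property implies it.

Pang \cite{Pang} conjectured the implication for semimonotone matrices. Jeter and Pye \cite{JP} disproved the conjecture, while Gowda \cite{Gowda} proved it for symmetric matrices. Every $2\times2$ $\Q$-matrix is $\Rz$ \cite{PRK}, and these matrices are listed in \cite{PGS}. A nonsymmetric $3\times3$ $\Q$-matrix that is not $\Rz$ appears in \cite{GK}. For tensors, the implication holds in the nonnegative case \cite{SQ2}. Huang, Suo and Wang \cite{HSW} proved it for strong $\mathrm P_0$-tensors and gave counterexamples to several other extensions of the matrix results.

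The closest work to ours is that of Sharma and Palpandi \cite{SP}. They proved the implication for symmetric tensors of rank one and, as their main theorem, for symmetric tensors of dimension $2$ and symmetric rank $2$. They left symmetric rank at least $3$ as an open question.

We answer this question and remove the restriction on the dimension. The largest $r$ such that $\Q$ implies $\Rz$ for all symmetric ranks up to $r$ is $3$ when $n=2$ and $m\ge4$, and it is $2$ when $n\ge3$. When $n=2$ and $m\le3$, no rank hypothesis is needed. For even order we also determine exactly how many positive and negative coefficients may be allowed in a symmetric decomposition. In particular, the implication holds for any number of positive coefficients and one negative coefficient. The affirmative results follow from a necessary and sufficient condition for the $\Q$-property (Theorem~\ref{criterion}). The classification is Theorem~\ref{classification}.

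Section 2 fixes notation and collects the tools. Subsections 3.1 and 3.2 prove the affirmative results, Subsection 3.3 constructs the counterexamples, and Section 4 concludes.

\section{Preliminaries}

Throughout, $m,n\ge2$. Inequalities and minima of vectors are taken componentwise, $\R^n_+$ is the nonnegative orthant, and $\be_1,\dots,\be_n$ is the standard basis. When a solution $\bu$ of $\TCP(\A,\bq)$ is under discussion, $\bw$ stands for $\A\bu^{m-1}+\bq$.

\subsection{Symmetric tensors}

Let $\Sy(m,n)$ be the space of real symmetric tensors of order $m$ and dimension $n$. For $\A\in\Sy(m,n)$ put
\[
F(\bu)=\A\bu^{m-1},\qquad f(\bu)=\bu^TF(\bu),\qquad\text{so that}\quad \nabla f=mF .
\]
We call $f$ the \emph{form} of $\A$; it determines $\A$. Every $\bu\in\SOL(\A,\bq)$ satisfies
\begin{equation}\label{basic}
f(\bu)=-\bq^T\bu,\qquad (F(\bu)+\bq)^T(\bz-\bu)\ge0\quad\text{for all }\bz\ge\bo .
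\end{equation}

The tensor $\bv^{\otimes m}$ has the form $(\bv^T\bu)^m$, and such tensors span $\Sy(m,n)$ \cite{CGLM}. An expression $\A=\sum_{j=1}^r\mu_j\bv_j^{\otimes m}$ with real \emph{coefficients} $\mu_j$ and real \emph{generators} $\bv_j$ is a \emph{decomposition} of $\A$. The least possible $r$ is the \emph{symmetric rank} $\Sym(\A)$. Two tensors are \emph{equivalent} if their forms are $f(\bu)$ and $f(\bT\bu)$ with $\bT$ invertible. Equivalent tensors have decompositions with the same coefficients, and hence the same symmetric rank.

The \emph{real zeros} of a nonzero binary form are always counted in the real projective line and with multiplicity. Their number has the parity of the degree. Part (i) below is Sylvester's rule of signs.

\begin{theorem}[{\cite[Theorems 3.2 and 4.10]{Reznick}}]\label{sylvester}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\sum_{j=1}^r\lambda_j(u_1\cos\theta_j+u_2\sin\theta_j)^d$ be a nonzero form, where $r\ge2$, all $\lambda_j\ne0$, and $-\pi/2<\theta_1<\dots<\theta_r\le\pi/2$. Its number of real zeros is at most the number of sign changes in $(\lambda_1,\dots,\lambda_r,(-1)^d\lambda_1)$, and so at most $r$.
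\item[(ii)] Every $\A\in\Sy(m,2)$ has $\Sym(\A)\le m$.
\end{enumerate}
\end{theorem}

\subsection{Sign conditions and solvability}

\begin{definition}
A tensor $\A\in\Sy(m,n)$ is
\begin{enumerate}
\item[(i)] \emph{strictly copositive} if $f>0$ on $\R^n_+\setminus\{\bo\}$;
\item[(ii)] \emph{split} if there is $\bh\in\R^n$ such that $f(\bu)>0$ for all nonzero $\bu\ge\bo$ with $\bh^T\bu=0$, and there are $\ba,\ba'\ge\bo$ with $\bh^T\ba>0>\bh^T\ba'$, $f(\ba)<0$ and $f(\ba')<0$.
\end{enumerate}
\end{definition}

By compactness, the split tensors form an open set. We first record the usual normalization argument.

\begin{lemma}\label{limit}
Let $\A_k\to\A$, $\bu_k\ge\bo$, $\|\bu_k\|\to\infty$ and $\bu_k/\|\bu_k\|\to\by$. If the vectors $\min(\bu_k,\A_k\bu_k^{m-1}+\bq)$ are bounded, then $\by\in\SOL(\A,\bo)$.
\end{lemma}
\begin{proof}
Every component of $\A_k\bu_k^{m-1}$ is bounded below, and the $i$th component is bounded if $y_i>0$. Divide by $\|\bu_k\|^{m-1}$ and pass to the limit.
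\end{proof}

In the next lemma, (i) is well known (see \cite{CQW,SQ2}), and (ii) is the mountain pass argument of Ambrosetti and Rabinowitz \cite{AR} carried out on the orthant.

\begin{lemma}\label{existence}
Let $\A\in\Sy(m,n)$.
\begin{enumerate}
\item[(i)] If $\A$ is strictly copositive, then it is $\Rz$ and $\Q$.
\item[(ii)] If $\A$ is split and $\Rz$, then it is $\Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\bq$ and put $E(\bu)=f(\bu)/m+\bq^T\bu$.

(i): The $\Rz$-property follows from \eqref{basic}. The function $E$ is coercive on $\R^n_+$, and a minimizer solves $\TCP(\A,\bq)$.

(ii): Suppose that $\SOL(\A,\bq)=\emptyset$. Then $\Phi(\bu)=\min(\bu,F(\bu)+\bq)$ has no zero in $\R^n$. By Lemma~\ref{limit} and the $\Rz$-property, $\|\Phi\|\ge\delta$ on $\R^n_+$ for some $\delta>0$. The vector field $-\Phi/\|\Phi\|$ is bounded and locally Lipschitz, so it has a global flow. Its $i$th component is positive where $u_i<0$, so the forward flow preserves $\R^n_+$. On $\R^n_+$ we have $(F+\bq)^T\Phi\ge\|\Phi\|^2$. Hence $E$ decreases at rate at least $\delta$ along trajectories in $\R^n_+$.

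Let $\bh,\ba,\ba'$ be as in the definition. The function $E$ has a finite lower bound $c$ on $H=\{\bu\ge\bo:\bh^T\bu=0\}$. Scale $\ba,\ba'$ so that $E(\ba),E(\ba')<c$, and apply the flow to the segment $[\ba,\ba']$. Its endpoints never reach $H$, so the deformed segment meets $H$ at all times. But the maximum of $E$ on the deformed segment tends to $-\infty$, a contradiction.
\end{proof}

\section{Main Results}

For each of our classes of tensors we prove two statements:
\begin{enumerate}
\item[(P1)] if $\A$ is a $\Q$-tensor, then it is strictly copositive or split;
\item[(P2)] if $\A$ is split, then it is an $\Rz$-tensor.
\end{enumerate}
By Lemma~\ref{existence}, they show that $\A$ is $\Q$ exactly when it is strictly copositive or split, and that it is then $\Rz$.

\subsection{Rank one perturbations of convex tensors}

We begin with a degenerate situation in which (P1) and (P2) hold vacuously.

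\begin{lemma}\label{degenerate}
Suppose that some nonzero $\by\ge\bo$ satisfies $\by^TF(\bu)\le0$ for all $\bu\ge\bo$. Then $\A$ is neither $\Q$ nor split.
\end{lemma}
\begin{proof}
For $\bu\ge\bo$ we have $\by^T(F(\bu)-\by)<0$, so $\TCP(\A,-\by)$ has no solution. Suppose that $\A$ is split, with data $\bh,\ba,\ba'$. Since $f(\by)\le0$, we have $\bh^T\by\ne0$, say $\bh^T\by>0$. The function $s\mapsto f(\ba'+s\by)$ is nonincreasing, and therefore negative, for $s\ge0$. This is impossible because $\bh^T(\ba'+s\by)=0$ for some $s>0$.
\end{proof}

\begin{theorem}\label{convex}
Let $\A=\B+\mu\bv^{\otimes m}$, where $\mu\in\R$, $\bv\in\R^n$, and the form $b$ of $\B\in\Sy(m,n)$ is convex on $\R^n_+$. Then (P1) and (P2) hold.
\end{theorem}
\begin{proof}
For $\bu\ge\bo$ the function $s\mapsto s^mb(\bu)$ is convex on $[0,\infty)$, so $b(\bu)\ge0$. Suppose first that $b(\by)=\bv^T\by=0$ for some nonzero $\by\ge\bo$. For $\bu\ge\bo$, letting $s\to\infty$ in
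\[
0=b(s\by)\ge b(\bu)+\nabla b(\bu)^T(s\by-\bu)
\]
gives $m\,\by^TF(\bu)=\by^T\nabla b(\bu)\le0$, and Lemma~\ref{degenerate} applies. We may therefore assume that
\begin{equation}\label{barrier}
f(\bu)>0\quad\text{for all nonzero }\bu\ge\bo\text{ with }\bv^T\bu=0 .
\end{equation}

Put $K_t=\{\bu\ge\bo:\bv^T\bu=t\}$ and $\gamma_\pm=\inf_{K_{\pm1}}f$, with $\inf\emptyset=+\infty$. On each $K_t$ the form $f$ differs from $b$ by a constant, so it is convex there. Let $\bu\neq\bo$ solve $\TCP(\A,-c\bv)$, where $c\in\R$, and let $t=\bv^T\bu$. By \eqref{basic}, $f(\bu)=ct$ and $F(\bu)^T(\bz-\bu)\ge0$ for all $\bz\in K_t$. Thus $\bu$ minimizes $f$ on $K_t$, and $t\ne0$ by \eqref{barrier}. By homogeneity,
\begin{equation}\label{scalar}
|t|^m\gamma_{\operatorname{sgn}t}=ct,\qquad t\ne0 .
\end{equation}

(P1): If $\gamma_+,\gamma_->0$, then $\A$ is strictly copositive. If $\gamma_+,\gamma_-<0$, then $\A$ is split with $\bh=\bv$. Otherwise, after replacing $(\mu,\bv)$ by $((-1)^m\mu,-\bv)$ if necessary, we have $\gamma_+\le0\le\gamma_-$. Then \eqref{scalar} has no solution for $c=1$. Also, $K_1\ne\emptyset$, so $\bv$ has a positive entry and $\bo\notin\SOL(\A,-\bv)$. Hence $\A$ is not $\Q$.

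(P2): Let $\A$ be split, with data $\bh,\ba,\ba'$. By \eqref{barrier}, we can scale $\ba$ and $\ba'$ into $K_1\cup K_{-1}$. If they lay in the same slice, convexity would make $f$ negative on $[\ba,\ba']$, although this segment meets the hyperplane $\bh^T\bu=0$. So $\gamma_+,\gamma_-<0$. Now \eqref{scalar} has no solution for $c=0$, and $\A$ is $\Rz$.
\end{proof}

Theorem~\ref{convex} covers every tensor with $\Sym(\A)\le1$. It covers every tensor of even order having a decomposition with at most one negative coefficient. In any order, it covers $\sum_j\bv_j^{\otimes m}+\mu\bv^{\otimes m}$ when all $\bv_j\ge\bo$.

\subsection{Symmetric tensors with generators in a plane}

For $\A\in\Sy(m,2)$, put $P(t)=f(1-t,t)$, so that $P'(t)=m(F_2-F_1)(1-t,t)$. The tensor $\A$ is split exactly when there are $t_1<t_2<t_3$ in $[0,1]$ with
\begin{equation}\label{pattern}
P(t_1)<0,\qquad P(t_2)>0,\qquad P(t_3)<0 .
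\end{equation}

\begin{lemma}\label{threezeros}
If $\A\in\Sy(m,2)$ is split and $f$ has at most three real zeros, then $\A$ is $\Rz$.
\end{lemma}
\begin{proof}
By \eqref{pattern}, each of $(t_1,t_2)$ and $(t_2,t_3)$ contains a zero of $P$ of odd multiplicity. A multiple zero anywhere would bring the count to at least four, so all real zeros of $f$ are simple. Suppose that $\by=(1-t,t)^T\in\SOL(\A,\bo)$. Then $P(t)=0$. If $0<t<1$, then $F(\by)=\bo$ and the zero is multiple. If $t=0$, then $P'(0)=mF_2(\be_1)\ge0$, so $P'(0)>0$. Hence $P$ vanishes at $0$ and also in $(0,t_1)$, which gives four zeros. The case $t=1$ is symmetric.
\end{proof}

\begin{lemma}\label{shape}
Let $\A\in\Sy(m,2)$ be a $\Q$-tensor.
\begin{enumerate}
\item[(i)] If $f\ge0$ on $\R^2_+$, then $f(\be_1)>0$ and $f(\be_2)>0$.
\item[(ii)] If $\A$ is neither strictly copositive nor split, then $P>0$ on $(0,\varepsilon)\cup(1-\varepsilon,1)$ for some $\varepsilon>0$, and $P\le0$ somewhere in $(0,1)$.
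\end{enumerate}
\end{lemma}
\begin{proof}
(i): Suppose that $f(\be_1)=0$. The polynomial $f(1,t)$ vanishes at $0$ and is nonnegative for $t\ge0$, so $F_2(1,t)\ge0$ on some interval $[0,\varepsilon]$ with $\varepsilon>0$. Let $\bu$ be a solution for $\bq=(-\varepsilon,1)^T$. By \eqref{basic}, $u_2\le\varepsilon u_1$. Hence $w_2\ge1$ and $u_2=0$. Then $w_1=-\varepsilon$, a contradiction. The same argument applies to $\be_2$.

(ii): A solution for $\bq=-(1,1)^T$ shows that $P$ is positive somewhere in $[0,1]$. Suppose that $P<0$ on some interval $(1-\varepsilon,1)$, and let $t_0=\sup\{t\in[0,1]:P(t)>0\}$. Then $0<t_0<1$, $P(t_0)=0$, and $P\le0$ on $[t_0,1]$. Since $\A$ is not split, $P\ge0$ on $[0,t_0]$. A solution for $\bq=(t_0,t_0-1)^T$ is nonzero, say $\bu=s(1-t,t)^T$ with $s>0$. By \eqref{basic},
\[
s^mP(t)=s(t-t_0),
\]
which forces $t=t_0$. So $\bu>\bo$ and $F(\bu)=-\bq$. This gives $s^{m-1}P'(t_0)=m>0$, contradicting $P\le0$ on $[t_0,1]$.

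As $P$ is a nonzero polynomial, it is therefore positive just to the left of $1$. By symmetry it is positive just to the right of $0$. If $P>0$ on all of $(0,1)$, then (i) would make $\A$ strictly copositive.
\end{proof}

We treat odd and even orders separately.

\begin{theorem}\label{odd}
Let $m$ be odd and let $\A\in\Sy(m,2)$ have $\Sym(\A)\le3$. Then (P1) and (P2) hold.
\end{theorem}
\begin{proof}
By Theorem~\ref{convex} we may assume $\Sym(\A)\ge2$. Then $f$ has at most three real zeros by Theorem~\ref{sylvester}, and Lemma~\ref{threezeros} gives (P2).

Suppose that $\A$ is $\Q$ but neither strictly copositive nor split. By Lemma~\ref{shape}(ii), $P$ has a positive even number of zeros in $(0,1)$, counted with multiplicity. This number must be two. Since $m$ is odd, $f$ has one further real zero, which is simple. It is represented by a vector $\bd\ne\bo$ with $d_1d_2\le0$. Choose a nonzero $\bp\ge\bo$ with $\bp^T\bd=0$, and let $L$ be the line $\bp^T\bu=1$.

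The form $G(\bu)=\bd^TF(\bu)$ has even degree $m-1$ and is a linear combination of at most three $(m-1)$th powers. It has a simple zero at $\bd$, since $G(\bd)=0$ and $\nabla G(\bd)=(m-1)F(\bd)\neq\bo$. In particular, it is not a multiple of a single power. By Theorem~\ref{sylvester} and parity, $G$ has exactly two real zeros. The line $L$ has direction $\bd$ and represents every other projective point exactly once. Hence $f|_L$ has exactly one critical point $\bz$.

Every ray in the open quadrant meets $L$. By Lemma~\ref{shape}(ii), there is a segment of $L$ in the open quadrant on which $f$ is positive at both ends and nonpositive somewhere inside. The minimum of $f$ on this segment must be attained at $\bz$. Thus $\bz>\bo$ and $f(\bz)\le0$. As there is no other critical point, $\bz$ minimizes $f$ on $L$, and
\begin{equation}\label{descent}
F(\bx)^T(\bz-\bx)<0\qquad\text{for all }\bx\in L\setminus\{\bz\}.
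\end{equation}

(C1): $\bp>\bo$. A solution for $\bq=-\bp$ is nonzero, so it equals $s\bx$ with $s>0$ and $\bx\in L$. By \eqref{basic}, $f(s\bx)=s>0$, whence $\bx\ne\bz$. The inequality in \eqref{basic}, tested at $s\bz$, gives $F(\bx)^T(\bz-\bx)\ge0$. This contradicts \eqref{descent}.

(C2): $\bp$ has a zero entry. By symmetry and scaling, take $\bp=\be_2$. Then $f(\be_1)=0$ and $\bz=(x_0,1)^T$ with $x_0>0$. By \eqref{descent}, $F_1(x,1)<0$ exactly when $x<x_0$. By Lemma~\ref{shape}(i), $f$ takes a negative value on $\R^2_+$, so $f(\bz)<0$. Hence $F_1(x,1)<0$ on the compact set $J=\{x\in[0,x_0]:f(x,1)\ge0\}$. Choose $0<\varepsilon<1/x_0$ such that
\[
F_1(x,1)+\varepsilon F_2(x,1)<0\qquad\text{for all }x\in J,
\]
and let $\bu$ be a solution for $\bq=(\varepsilon,-1)^T$. If $u_2=0$, then $w_1=\varepsilon$, so $\bu=\bo$ and $w_2=-1$, which is impossible. Thus $\bu=s(x,1)^T$ with $s>0$. Either $x=0$, or $w_1=0$ and $F_1(x,1)<0$. In both cases $x<x_0$. By \eqref{basic}, $f(\bu)=s(1-\varepsilon x)>0$, so $x\in J$. But then
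\[
0\le w_1+\varepsilon w_2=s^{m-1}\bigl(F_1(x,1)+\varepsilon F_2(x,1)\bigr)<0 .
\]
Both cases are impossible, which proves (P1).
\end{proof}

\begin{theorem}\label{even}
Let $m$ be even and let $\A\in\Sy(m,2)$ have a decomposition with at most one positive coefficient. Then (P1) and (P2) hold.
\end{theorem}
\begin{proof}
Merging proportional generators preserves the hypothesis. If at most one term remains, Theorem~\ref{convex} applies. Otherwise $f=0$ or, by Theorem~\ref{sylvester}, $f$ has at most two real zeros. So Lemma~\ref{threezeros} gives (P2).

Write $f(\bu)=(\bv^T\bu)^m-N(\bu)^m$, where $\bv$ may be zero and $N(\bu)=\bigl(\sum_j(\bv_j^T\bu)^m\bigr)^{1/m}$ is a seminorm. The set where $f>0$ is $C\cup(-C)$, where $C=\{\bu:\bv^T\bu>N(\bu)\}$ is convex. Suppose that $\A$ is $\Q$ but neither strictly copositive nor split. By Lemma~\ref{shape}(ii) and convexity, $\R^2_+$ meets both $C$ and $-C$.

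A solution $\bu$ for $\bq=-(1,1)^T$ has $F(\bu)>\bo$ and $f(\bu)>0$. Changing the sign of $\bv$ if needed, assume $\bu\in C$. Take $\ba\in\R^2_+\cap(-C)$. H\"older's inequality gives
\[
\ba^TF(\bu)\le-|\bv^T\ba|\,|\bv^T\bu|^{m-1}+N(\ba)N(\bu)^{m-1}<0 ,
\]
contradicting $F(\bu)>\bo$. This proves (P1).
\end{proof}

We now pass to arbitrary dimension and combine the preceding theorems.

\begin{theorem}\label{criterion}
Let $\A\in\Sy(m,n)$ satisfy one of the following conditions.
\begin{enumerate}
\item[(a)] $\A=\B+\mu\bv^{\otimes m}$, where the form of $\B$ is convex on $\R^n_+$.
\item[(b)] $\A$ has a decomposition with at most three terms and with all generators in a two-dimensional subspace.
\item[(c)] $m$ is even, and $\A$ has a decomposition with at most one positive coefficient and with all generators in a two-dimensional subspace.
\end{enumerate}
Then $\A$ is a $\Q$-tensor if and only if it is strictly copositive or split. In that case $\A$ is an $\Rz$-tensor.
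\end{theorem}
\begin{proof}
It suffices to prove (P1) and (P2). Case (a) is Theorem~\ref{convex}. For $n=2$, cases (b) and (c) follow from Theorems~\ref{convex}, \ref{odd} and \ref{even}, because among three coefficients at most one is negative or at most one is positive.

For general $n$, let the rows of $\bW\in\R^{2\times n}$ be a basis of the subspace containing the generators. If $\bW\by=\bo$ for some nonzero $\by\ge\bo$, then $\by^TF\equiv0$ and Lemma~\ref{degenerate} applies. Otherwise $\bW\R^n_+$ is a pointed two-dimensional cone, so it is generated by two columns of $\bW$. After permuting the coordinates and changing the basis, we may assume that $\bW$ is nonnegative and that its first two columns form the identity matrix. Then $\bW$ maps $\R^n_+\setminus\{\bo\}$ onto $\R^2_+\setminus\{\bo\}$.

Write the generators as $\bv_j=\bW^T\bx_j$ and put $\hat\A=\sum_j\mu_j\bx_j^{\otimes m}\in\Sy(m,2)$. This tensor satisfies (b) or (c), and
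\[
f(\bu)=\hat f(\bW\bu),\qquad F(\bu)=\bW^T\hat F(\bW\bu).
\]
Reading off the first two components and the complementarity condition, we obtain
\begin{equation}\label{push}
\bu\in\SOL(\A,\bW^T\bp)\ \Longrightarrow\ \bW\bu\in\SOL(\hat\A,\bp)\qquad(\bp\in\R^2).
\end{equation}

If $\A$ is $\Q$, then so is $\hat\A$ by \eqref{push}. Hence $\hat\A$ is strictly copositive, or split by some vector $\bh$. Accordingly, $\A$ is strictly copositive, or split by $\bW^T\bh$. This proves (P1). If $\A$ is split, then $f$ takes the signs $-,+,-$ in this order along a segment in $\R^n_+$. The image of this segment under $\bW$ shows that $\hat\A$ is split, and hence $\Rz$. By \eqref{push} with $\bp=\bo$, the tensor $\A$ is $\Rz$. This proves (P2).
\end{proof}

For symmetric rank two the criterion becomes explicit.

\begin{corollary}\label{ranktwo}
In every dimension, a $\Q$-tensor $\A\in\Sy(m,n)$ with $\Sym(\A)\le2$ is $\Rz$. Moreover, for $\bx,\by\in\R^n$ the following hold.
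\begin{enumerate}
\item[(i)] For odd $m$, the tensor $\bx^{\otimes m}+\by^{\otimes m}$ is $\Q$ if and only if $\bx+\by>\bo$.
\item[(ii)] For even $m$ and $\sigma,\tau\in\{1,-1\}$, the tensor $\sigma\bx^{\otimes m}+\tau\by^{\otimes m}$ is $\Q$ if and only if $\sigma\bx\bx^T+\tau\by\by^T$ is a $\Q$-matrix.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{criterion}(b) applies, and its criterion depends only on the sign of $f$ at each point. In (i) this is the sign of the linear form $(\bx+\by)^T\bu$, so the tensor is never split. In (ii) it is the sign of $\sigma(\bx^T\bu)^2+\tau(\by^T\bu)^2$.
\end{proof}

\subsection{Symmetric $\Q$-tensors that are not $\Rz$-tensors}

To control the symmetric rank of our counterexamples, we construct ones that survive perturbation.

\begin{definition}
A tensor $\A\in\Sy(m,n)$ is \emph{persistent} if $a_{1\dots1}=0$, $F_j(\be_1)>0$ for all $j\ge2$, and every $\B\in\Sy(m,n)$ sufficiently close to $\A$ with $b_{1\dots1}=0$ is a $\Q$-tensor.
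\end{definition}

A persistent tensor is $\Q$. It is not $\Rz$, since $\be_1\in\SOL(\A,\bo)$. Part (ii) of the next lemma uses the same idea as the proof that typical ranks are consecutive \cite{BBO}.

\begin{lemma}\label{box}
A persistent tensor $\A$ has an open neighbourhood $\Omega$ in $\Sy(m,n)$ such that
\begin{enumerate}
\item[(i)] every tensor in $\Omega$ is equivalent to a $\Q$-tensor that is not $\Rz$;
\item[(ii)] the symmetric ranks occurring in $\Omega$ are consecutive integers.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\B$, with form $b$, be close to $\A$. Since $F_2(\be_1)>0$, the implicit function theorem gives $\tau$ with $b(\be_1+\tau\be_2)=0$ and $\tau\to0$ as $\B\to\A$. The tensor with form $b(\bu+\tau u_1\be_2)$ is equivalent to $\B$, is close to $\A$, and has first diagonal entry zero. So it is $\Q$, and $\be_1$ solves its homogeneous problem. Thus (i) holds in every sufficiently small neighbourhood.

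Fix a basis of $\Sy(m,n)$ consisting of tensors $\bv^{\otimes m}$, and take for $\Omega$ a small open box around $\A$ in the corresponding coordinates. We can pass between any two points of $\Omega$, without leaving it, by changing one coordinate at a time. Each step changes the symmetric rank by at most one. This proves (ii).
\end{proof}

\begin{theorem}\label{binarycounter}
For $4\le r\le m$ there is a $\Q$-tensor in $\Sy(m,2)$ of symmetric rank $r$ that is not $\Rz$.
\end{theorem}
\begin{proof}
Let $\A_0$ have the form
\begin{equation}\label{fzero}
f_0(\bu)=u_2(u_1-u_2)(u_1-2u_2)(2u_1+u_2)^{m-3}.
\end{equation}
We claim that $\A_0$ is persistent. We have $f_0(\be_1)=0$ and $\partial_2f_0(\be_1)=2^{m-3}>0$. The polynomial $f_0(x,1)$ has derivative $4m-15>0$ at $0$. It has a zero with negative derivative at $1$ and a zero with positive derivative at $2$.

Let $\A$ be close to $\A_0$ with $a_{1\dots1}=0$, and put $g(x)=f(x,1)$. Then $F(\be_1)$ is a positive multiple of $\be_2$, $g'(0)>0$, and $g$ has zeros $0<\rho_1<\rho_2$ with $g'(\rho_1)<0<g'(\rho_2)$. Euler's identity gives
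\[
mF(x,1)=\bigl(g'(x),\ mg(x)-xg'(x)\bigr)^T .
\]

Let $(\alpha,\beta)$ be the maximal interval around $\rho_1$ on which $g'<0$. Then $0<\alpha<\beta<\rho_2$ and $g(\alpha)>0>g(\beta)$. As $x$ runs through $[\alpha,\beta]$, the direction of $F(x,1)$ moves continuously from $\be_2$ to $-\be_2$ through the open left half-plane. It therefore takes every direction in the closed left half-plane.

Let $(\alpha',\beta')$ be the maximal interval around $\rho_2$ on which $g'>0$. Here $\alpha'>0$, and $\beta'$ may be infinite. The direction of $F(x,1)$ is $-\be_2$ at $\alpha'$, and it lies in the open right half-plane on this interval. It tends to $\be_2$ as $x\to\beta'$: if $\beta'$ is finite, then $g'(\beta')=0<g(\beta')$, and otherwise $x^{1-m}F(x,1)\to F(\be_1)$. So every direction in the open right half-plane occurs as well. By homogeneity $F(\R^2_+)=\R^2$. Thus $\A$ is $\Q$, and the claim follows.

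Take $\Omega$ from Lemma~\ref{box} for $\A_0$. The form $f_0$ has $m$ real zeros and is not a multiple of a power, so $\Sym(\A_0)=m$ by Theorem~\ref{sylvester}. On the other hand, with $\ell=2u_1+u_2$, the form $f_0$ is a linear combination of $\ell^{m-k}u_2^k$ for $0\le k\le3$. Up to nonzero constants, these are the derivatives of orders $0$ to $3$ of $t\mapsto(\ell+tu_2)^m$ at $t=0$. Replacing derivatives by difference quotients shows that $f_0$ is a limit, as $\varepsilon\to0$, of linear combinations of the four forms $(\ell+j\varepsilon u_2)^m$, $0\le j\le3$. Hence $\Omega$ contains a tensor of symmetric rank at most $4$. Lemma~\ref{box} now gives every rank from $4$ to $m$.
\end{proof}

In higher dimensions we use the following test.

\begin{lemma}\label{test}
Let $\A\in\Sy(m,n)$ be split, with $\SOL(\A,\bo)=\R_+\be_1$ and $F_j(\be_1)>0$ for all $j\ge2$. Then $\A$ is persistent.
\end{lemma}
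\begin{proof}
There is an open neighbourhood $U$ of $\A$ in which every $\B$ is split, has $(\B\be_1^{m-1})_j>0$ for $j\ge2$, and has $\SOL(\B,\bo)\subseteq\R_+\be_1$. The first two conditions are open. For the third, let $\B_k\to\A$ and let $\by_k\in\SOL(\B_k,\bo)$ be unit vectors. Every limit point lies in $\SOL(\A,\bo)$, so $\by_k\to\be_1$. For large $k$ we then have $(\B_k\by_k^{m-1})_j>0$ for all $j\ge2$, and so $\by_k=\be_1$.

Let $\B\in U$ have $b_{1\dots1}=0$, and let $\bq\in\R^n$. Choose $\sigma\in\{1,-1\}$ with $\sigma q_1\ge0$. For small $\varepsilon>0$ the tensor $\B_\varepsilon=\B+\sigma\varepsilon\be_1^{\otimes m}$ lies in $U$. It is $\Rz$ because its first diagonal entry is nonzero. Lemma~\ref{existence} gives $\bu_\varepsilon\in\SOL(\B_\varepsilon,\bq)$.

Suppose that $\|\bu_\varepsilon\|\to\infty$ along a sequence $\varepsilon\to0$. By Lemma~\ref{limit}, $\bu_\varepsilon/\|\bu_\varepsilon\|\to\be_1$. Eventually $w_j>0$ for all $j\ge2$, so $\bu_\varepsilon=s\be_1$ with $s>0$. But then $w_1=\sigma\varepsilon s^{m-1}+q_1\ne0$, contrary to complementarity. So $\bu_\varepsilon$ remains bounded as $\varepsilon\to0$, and any limit point solves $\TCP(\B,\bq)$.
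\end{proof}

\begin{example}\label{explicit}
For every $m\ge2$, the tensor
\[
\A=2\,(1,2,2)^{\otimes m}-(1,3,0)^{\otimes m}-(1,0,3)^{\otimes m}\in\Sy(m,3)
\]
is $\Q$ but not $\Rz$. Indeed, $F(\be_1)=(0,1,1)^T$, $f(\be_2)=f(\be_3)=2^{m+1}-3^m<0$, and $f(\be_2+\be_3)>0$. On the triangle $\{\bu\ge\bo:u_1+2u_2+2u_3=1\}$ the form $f$ is concave, and it is positive at some interior point of each edge. The chord joining two such points on the edges through $\be_2/2$ shows that $\A$ is split. A point of the triangle that solves $\TCP(\A,\bo)$ is a critical point, and hence a maximizer, of $f$ on the smallest face containing it. The maximum is $0$, so this face is the vertex $\be_1$. Lemma~\ref{test} applies.
\end{example}

After a change of coordinates, the same configuration occurs near any suitably curved point of the hypersurface $f=0$. Let $r_{\max}(m,n)$ denote the largest symmetric rank in $\Sy(m,n)$.

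\begin{theorem}\label{highercounter}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] Suppose that the form of $\A\in\Sy(m,n)$ satisfies
\begin{equation}\label{curved}
f(\by)=0,\quad \nabla f(\by)\ne\bo,\quad \nabla f(\by)^T\bd=0,\quad \bd^T\nabla^2f(\by)\bd<0
\end{equation}
for some $\by,\bd\in\R^n$. Then $\A$ is equivalent to a $\Q$-tensor that is not $\Rz$.
\item[(ii)] If $r=3$ or $3<r<r_{\max}(m,n)$, then $\Sy(m,n)$ contains a $\Q$-tensor of symmetric rank $r$ that is not $\Rz$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=u_1+\dots+u_n$, $\alpha=u_2$ and $\beta=u_3+\dots+u_n$. Let $\A_*$ have the form
\[
f_*=s^{m-2}g,\qquad g=s(\alpha+\beta)-2(\alpha-\beta)^2 .
\]
We check the hypotheses of Lemma~\ref{test}. First, $f_*(\be_1)=0$ and $\partial_jf_*(\be_1)=1$ for $j\ge2$. On the simplex $\{\bu\ge\bo:s=1\}$, the form $f_*$ is a concave function of $(\alpha,\beta)$. The hyperplane $4\alpha-2\beta=s$ cuts the simplex in the points for which $(\alpha,\beta)$ lies on the segment from $(1/4,0)$ to $(1/2,1/2)$. The values of $f_*$ at the ends are $1/8$ and $1$, so $f_*>0$ there. This hyperplane separates $\be_2$ from $\be_3$, and $f_*(\be_2)=f_*(\be_3)=-1$. Hence $\A_*$ is split.

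Suppose that $\bu\ne\be_1$ lies in the simplex and solves $\TCP(\A_*,\bo)$. Then $g(\bu)=0$, so $\nabla f_*(\bu)=\nabla g(\bu)$. Since $\partial_1g=\alpha+\beta>0$, we have $u_1=0$ and $\alpha+\beta=1$. Now $(\alpha-\beta)^2=1/2$, so $\alpha,\beta>0$. As $\partial_3g=\dots=\partial_ng$, complementarity gives $\partial_2g=\partial_3g=0$. But $\partial_2g+\partial_3g=2(s+\alpha+\beta)=4$, a contradiction. So $\A_*$ is persistent. Let $\Omega$ be its neighbourhood from Lemma~\ref{box}.

(i): Scale $\bd$ so that $\bd^T\nabla^2f(\by)\bd=-4$, and choose $\bc$ with $\nabla f(\by)^T\bc=1$. For $\varepsilon>0$ define a linear map by
\[
\bT_\varepsilon\bu=\varepsilon^{-2/m}\bigl(s\by+\varepsilon(\alpha-\beta)\bd+\varepsilon^2(\alpha+\beta)\bc\bigr).
\]
Taylor expansion at $s\by$ gives $f(\bT_\varepsilon\bu)=f_*(\bu)+O(\varepsilon)$ coefficientwise. The set $\Omega$ is open and invertible matrices are dense. Therefore $\Omega$ contains a tensor equivalent to $\A$, and Lemma~\ref{box}(i) applies.

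(ii): By the proof of (i), the symmetric rank of every tensor satisfying \eqref{curved} occurs in $\Omega$. The form
\begin{equation}\label{fermat}
2u_1^m-u_2^m-u_3^m
\end{equation}
satisfies \eqref{curved} with $\by=\be_1+\be_2+\be_3$ and $\bd=\be_2-\be_3$. Its symmetric rank is $3$, since its gradients span a three-dimensional space. By Lemma~\ref{box}, it remains to find a tensor satisfying \eqref{curved} with symmetric rank at least $r_{\max}(m,n)-1$.

Let $b$ be the form of a tensor of symmetric rank $r_{\max}(m,n)\ge3$. We claim that there are $\by,\bd$ with
\[
b(\by)\ne0,\qquad \nabla b(\by)^T\bd=0,\qquad \bd^T\nabla^2b(\by)\bd\ne0 .
\]
If not, consider $\varphi=|b|^{1/m}$ on a ball where $b\ne0$. At each point $\by$ of the ball, the quadratic form $\nabla^2\varphi(\by)$ vanishes on the hyperplane $\nabla b(\by)^\perp$. This hyperplane does not contain $\by$, and $\nabla^2\varphi(\by)\by=\bo$ by Euler's identity. Hence $\nabla^2\varphi=0$ on the ball. Being homogeneous of degree one, $\varphi$ is linear there. So $\pm b$ is the $m$th power of a linear form, a contradiction.

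The vectors $\by,\bd$ are linearly independent. Since $n\ge3$, we can choose $\bv$ with $\bv^T\by=1$, $\bv^T\bd=0$ and $m\,b(\by)\bv\ne\nabla b(\by)$. One of the two forms
\[
\pm\bigl(b(\bu)-b(\by)(\bv^T\bu)^m\bigr)
\]
then satisfies \eqref{curved}, and both have symmetric rank at least $r_{\max}(m,n)-1$.
\end{proof}

Together, Theorems~\ref{criterion}, \ref{binarycounter} and \ref{highercounter} give the classification.

\begin{theorem}\label{classification}
Let $m,n\ge2$.
\begin{enumerate}
\item[(i)] There is a $\Q$-tensor in $\Sy(m,2)$ of symmetric rank $r$ that is not $\Rz$ if and only if $4\le r\le m$.
\item[(ii)] For $n\ge3$, every $\Q$-tensor in $\Sy(m,n)$ of symmetric rank at most $2$ is $\Rz$. The implication fails at symmetric rank $3$, and at every symmetric rank $r$ with $3<r<r_{\max}(m,n)$.
\item[(iii)] Let $m$ be even and let $p,k\ge0$ be integers. Consider the tensors in $\Sy(m,n)$ that have a decomposition with at most $p$ positive and at most $k$ negative coefficients. Within this class, $\Q$ implies $\Rz$ if and only if
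\[
p=0,\quad\text{or}\quad k\le1,\quad\text{or}\quad (n,p)=(2,1),\quad\text{or}\quad n=m=2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorems~\ref{sylvester}(ii), \ref{criterion}(b) and \ref{binarycounter}. Part (ii) follows from Corollary~\ref{ranktwo} and Theorem~\ref{highercounter}(ii).

(iii): If $p=0$, then $f\le0$, and by \eqref{basic} there is no solution for $\bq<\bo$. The other three listed cases follow from Theorem~\ref{criterion}(a), (c) and (b), respectively. If $n\ge3$, $p\ge1$ and $k\ge2$, a counterexample comes from Theorem~\ref{highercounter}(i) applied to \eqref{fermat}. The remaining case is $n=2$, $m\ge4$ and $p,k\ge2$. Take the counterexample of symmetric rank $4$ from Theorem~\ref{binarycounter}. By Theorem~\ref{criterion}(a) and (c), any four-term decomposition of it has exactly two positive and two negative coefficients.
\end{proof}

\begin{corollary}
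For $m,n\ge2$, every $\Q$-tensor in $\Sy(m,n)$ is an $\Rz$-tensor if and only if $n=2$ and $m\le3$.
\end{corollary}

\section{Conclusion}

The theorem of Sharma and Palpandi extends to symmetric rank $3$ in dimension $2$ and to symmetric rank $2$ in every dimension. The first bound is sharp for every $m\ge4$, and the second for every $m\ge2$ and $n\ge3$. The implication also holds for all rank one perturbations of tensors that are convex on the orthant. In these classes the $\Q$-tensors are exactly the strictly copositive tensors and the split tensors.

For $n\ge3$ and $r_{\max}(m,n)>3$, Theorem~\ref{classification}(ii) leaves one value of the symmetric rank undecided, namely $r_{\max}(m,n)$ itself. By Theorem~\ref{highercounter}(i), a counterexample of this rank exists whenever some tensor of maximal symmetric rank satisfies \eqref{curved}. This is so for $m=2$, by the form $u_1^2-u_2^2-\dots-u_n^2$. We do not know whether it is always so.

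\begin{thebibliography}{99}

\bibitem{AR} A. Ambrosetti and P. H. Rabinowitz, Dual variational methods in critical point theory and applications, \emph{J. Funct. Anal.} 14 (1973), 349--381.

\bibitem{BBO} A. Bernardi, G. Blekherman and G. Ottaviani, On real typical ranks, \emph{Boll. Unione Mat. Ital.} 11 (2018), 293--307.

\bibitem{CQW} M. Che, L. Qi and Y. Wei, Positive definite tensors to nonlinear complementarity problems, arXiv:1501.02546.

\bibitem{CGLM} P. Comon, G. Golub, L.-H. Lim and B. Mourrain, Symmetric tensors and symmetric tensor rank, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 1254--1279.

\bibitem{GK} K. Ghorbal and C. Kozaily, On covering Euclidean space with Q-arrangements of cones, arXiv:2203.12333.

\bibitem{Gowda} M. S. Gowda, On Q-matrices, \emph{Math. Programming} 49 (1990), 139--141.

\bibitem{HSW} Z.-H. Huang, Y.-Y. Suo and J. Wang, On Q-tensors, arXiv:1509.03088.

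\bibitem{JP} M. W. Jeter and W. C. Pye, An example of a nonregular semimonotone Q-matrix, \emph{Math. Programming} 44 (1989), 351--356.

\bibitem{Pang} J.-S. Pang, On Q-matrices, \emph{Math. Programming} 17 (1979), 243--247.

\bibitem{PRK} T. Parthasarathy, G. Ravindran and S. Kumar, On semimonotone matrices, $\mathrm R_0$-matrices and Q-matrices, \emph{J. Optim. Theory Appl.} 195 (2022), 131--147.

\bibitem{PGS} S. Pratihar, M. S. Gowda and K. C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322.

\bibitem{Reznick} B. Reznick, On the length of binary forms, arXiv:1007.5485.

\bibitem{SP} S. Sharma and K. Palpandi, A criterion for Q-tensors, arXiv:2304.08119.

\bibitem{SQ1} Y. Song and L. Qi, Properties of some classes of structured tensors, \emph{J. Optim. Theory Appl.} 165 (2015), 854--873.

\bibitem{SQ2} Y. Song and L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.

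\end{thebibliography}

\end{document}
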